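\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calc}{\mathcal C}
\newcommand{\calf}{\mathcal F}
\newcommand{\call}{\mathcal L}
\newcommand{\calu}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Stabilizability and the critical discount factor for stationary HJB equations with partial smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
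\maketitle

\begin{abstract}
We consider the stationary Hamilton-Jacobi-Bellman (HJB) equations of Bolli and Gozzi under their lifted partial smoothing hypothesis, with bounded costs, a bounded control set and a Hilbert extended state space. Mild solutions are known to exist for every discount factor $\lambda>0$. Their second order regularity, on which the feedback synthesis rests, was obtained only for large $\lambda$. We find the exact range. Let $\lambda_*$ be the infimum of the growth rates that the observable part of the system can be given by a linear feedback acting through the \emph{noise} operator. For each system and each Hamiltonian with Lipschitz gradient, second order regularity holds for all $C^{1,1}_b$ lifted costs if and only if $\lambda>\lambda_*$. For $\lambda<2\lambda_*$ the critical global H\"older exponent is $\lambda/\lambda_*$. For Lipschitz costs and a Lipschitz minimizer of the Hamiltonian, optimal feedbacks exist when $\lambda>\lambda_*$. This bound cannot be lowered in general: we give a transport system in which, for every $\lambda<\lambda_*$, some $C_b^\infty$ cost has no optimal control adapted to the Brownian filtration, on an open set of initial states.
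\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about the role of the discount factor $\lambda$ in the stationary HJB equation
\begin{equation}\label{HJB}
\lambda v=\mathcal A v+\ell_0+H_{min}(\nabla^Bv),
\end{equation}
where $\mathcal A$ is a possibly degenerate Ornstein-Uhlenbeck operator in infinite dimensions and $\nabla^B$ is the gradient in the directions of the control. Building on the lifting technique of Gozzi and Masiero \cite{GM}, Bolli and Gozzi \cite{BG} obtained a mild solution for $\lambda\ge\lambda_0$ (Theorem 4.6 there). For $C^{1,1}$ data and $\lambda\geq\lambda_1$ they showed that it belongs to $C^{2,B}_b$, so that $v$ and $\nabla^Bv$ have bounded continuous derivatives (Proposition 4.11). They then used this regularity to solve the closed loop equation (Theorem 5.12).

Both $\lambda_0$ and $\lambda_1$ come from contraction estimates. Bolli and Fuchs \cite{BF} have since removed the first restriction, and one may hope that the second is also a feature of the method. The question matters in economic models, where $\lambda$ is given and is usually small.

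\medskip

We show that the second restriction is real and we compute its best form. Let $A$ be the drift and $G$ the noise operator, both taken modulo the states that the lifting does not see, and let $\lambda_*$ be the infimum of the growth bounds of $A+GF$ over bounded operators $F$. We assume that the extended state space is Hilbert, as in both examples of \cite{BG}, and that the costs are bounded. Our results are the following.
\begin{itemize}
\item For every such system and every Hamiltonian with Lipschitz gradient, the solution is in $C_b^{2,B}$ for all $C^{1,1}_b$ lifted costs \emph{if and only if} $\lambda>\lambda_*$ (Corollary \ref{cor:main}). The threshold does not depend on the control operator, the Hamiltonian or the smoothing constants.
\item For every system with $\lambda_*>0$, every Hamiltonian and every $\lambda<2\lambda_*$, there is a $C_b^\infty$ cost whose value function is not globally H\"older of any order above $\lambda/\lambda_*$ (Theorem \ref{th:lower}). All smaller orders are attained, provided that above order one the Hamiltonian has a Lipschitz gradient (Theorem \ref{th:upper}).
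\item For Lipschitz costs and a Lipschitz minimizer, the feedback synthesis works for $\lambda>\lambda_*$ (Theorem \ref{th:feedback}). In an explicit transport system with quadratic control cost it works for all such costs if and only if $\lambda\ge\lambda_*$. Below this value an optimal control may fail to exist at all, even for a $C_b^\infty$ cost (Theorem \ref{th:example}). As in \cite{BG}, controls are adapted to the Brownian filtration.
\end{itemize}

It is classical that a value function has H\"older exponent $\lambda/\omega$ when trajectories separate at a rate $\omega>\lambda$, see \cite[Chapter III]{BCD}. Improving such estimates by a shift of the noise is also a known device, found in Krylov's quasiderivatives \cite{Kr} and in the asymptotic strong Feller estimates of Hairer and Mattingly \cite{HM}. Our upper bound uses it. The main point here is the converse, which holds for each individual system, also when there is no unstable spectrum. Its proof places the cost along an aperiodic orbit far from the origin. This orbit serves as a clock, so that a stationary cost can imitate a time dependent one. Localization along aperiodic orbits goes back to Mather's spectral theorem for evolution operators, see \cite{CL}.

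The example rests on Tsirelson's equation \cite{Ts}. For other equations without strong solutions see \cite{CR}, where they come from a martingale control problem, and \cite{HR}, where the drift is rough. In our example all coefficients are smooth. The roughness comes from summing discounted payments over an infinite horizon.

\medskip

The paper is organized in this way.
\begin{itemize}
\item Section \ref{sec:setting} gives the setting and defines $\lambda_*$.
\item Section \ref{sec:first} recalls the first order theory in the form that we need.
\item Section \ref{sec:reg} proves the upper and lower regularity bounds.
\item Section \ref{sec:feedback} constructs optimal feedbacks above the threshold.
\item Section \ref{sec:example} presents the example without optimal controls.
\end{itemize}

\section{Abstract Formulation and the Critical Discount Factor}\label{sec:setting}

The state equation is
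\[
dX(t)=(AX(t)+Bu(t))\,dt+G\,dW(t),\qquad X(0)=x\in E .
\]
We write $L_tg=\int_0^te^{(t-s)A}Gg(s)\,ds$ for $g\in L^2(0,t;\Xi)$, and $Q_t=L_tL_t^*$.

\begin{hypothesis}\label{hp}\leavevmode
\begin{itemize}
\item[(i)] $E,K,\Xi$ are real separable Hilbert spaces, $A$ generates a $C_0$ semigroup on $E$, $B\in\call(K,E)$ and $G\in\call(\Xi,E)$.
\item[(ii)] $W$ is a cylindrical Wiener process in $\Xi$ with augmented natural filtration $(\calf_t)$, and every $Q_t$ has finite trace.
\item[(iii)] There are $\kappa_0>0$ and $\gamma\in(0,1)$ such that, for all $t>0$ and $k\in K$, we have $e^{tA}Bk=L_tg$ for some $g$ with $\|g\|_{L^2}\le\Lambda(t)|k|$, where $\Lambda(t)=\kappa_0(t^{-\gamma}\vee1)$.
\item[(iv)] $U\subseteq K$ is nonempty and closed, $r_U:=\sup_{u\in U}|u|<\infty$, $\ell_1:U\to\R$ is bounded and Borel, and $\ell_0\in UC_b(E)$.
\end{itemize}
\end{hypothesis}

This hypothesis is in force throughout.

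\begin{remark}\label{rem:reduction}
The lifted setting of \cite{BG}, including unbounded control operators, reduces to this one when the extended space $\overline H$ is Hilbert. The kernel $\mathcal N$ of the lifting map $\Upsilon^P_\infty:x\mapsto(\overline{Pe^{tA}}x)_{t>0}$ is closed and invariant. Take $E=\overline H/\mathcal N$ with the induced operators. The number $|\widehat\Lambda^{P,B}(t)k|$ of \cite[Hypothesis 3.25]{BG} is the least norm of a $g$ with $\Upsilon^P_\infty(e^{tA}Bk-L_tg)=0$, so that hypothesis is (iii).

A bounded continuous function on $\overline H$ lies in the lifted class $\mathcal S^P_\infty(\overline H)$ exactly when it factors through $E$. Indeed $\Upsilon^P_\infty$ induces a continuous injection of $E$ into a Polish space of paths, and its inverse is Borel by the Lusin-Souslin theorem. Since $E$ is isometric to $\mathcal N^\perp$, passing to $E$ does not change any of the norms used below.
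\end{remark}

Let $\calu$ be the set of $U$-valued $(\calf_t)$-progressive processes. With $W_A(t)=\int_0^te^{(t-s)A}G\,dW(s)$, the state, the cost and the value function are
\begin{gather*}
X(t;x,u)=e^{tA}x+\int_0^te^{(t-s)A}Bu(s)\,ds+W_A(t),\\
J(x;u)=\E\int_0^\infty e^{-\lambda t}\big[\ell_0(X(t;x,u))+\ell_1(u(t))\big]dt,\qquad V(x)=\inf_{u\in\calu}J(x;u).
\end{gather*}
The Hamiltonian $H_{min}(p)=\inf_{u\in U}\{\ip pu+\ell_1(u)\}$ is $r_U$-Lipschitz.

For $0<\alpha\le1$, $\calc^\alpha$ is the space of bounded, globally $\alpha$-H\"older functions on $E$, with values in $\R$ or $K$. For $1<\alpha\le2$ it is the space of bounded functions with a bounded, globally $(\alpha-1)$-H\"older Fr\'echet derivative. The top order seminorm is denoted by $[\,\cdot\,]_\alpha$. Thus $\calc^1$ means bounded and Lipschitz, and $\calc^2=C_b^{1,1}$. The letters $C,c$ denote positive constants which may change from line to line.

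\begin{definition}
The \emph{critical discount factor} is
\[
\lambda_*:=\inf\Big\{\omega\in\R:\ \sup_{t\ge0}e^{-\omega t}\|e^{t(A+GF)}\|<\infty\ \text{ for some }F\in\call(E,\Xi)\Big\}\in[-\infty,\infty).
\]
Hence $\lambda>\lambda_*$ if and only if the pair $(A-\lambda,G)$ is exponentially stabilizable.
\end{definition}

\begin{remark}
For bounded semigroups, such as the wave and heat semigroups of \cite{BG}, $\lambda_*\le0$. In finite dimensions $\lambda_*$ is the largest real part of an uncontrollable eigenvalue of $(A,G)$. In general it cannot be read from the spectrum. Zabczyk \cite{Z75} constructed a semigroup with positive growth bound whose generator has purely imaginary spectrum. Adding it to a system, as a summand without noise or control, makes $\lambda_*$ positive.
\end{remark}

The next lemma is a variant of the description of stabilizability in \cite{TWX}. We use the following standard result of linear quadratic theory \cite[Part IV]{Z92}. If from every initial state some $g\in L^2(0,\infty;\Xi)$ makes the solution of $y'=Ay+Gg$ square integrable on $(0,\infty)$, then $A+GF$ is exponentially stable for some bounded $F$.

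\begin{lemma}\label{lem:datko}
Let $\lambda_*>0$ and $m\in\mathbb N$. There are a unit vector $h\in E$ and $f_1,\dots,f_m\in\bigcap_nD((A^*)^n)$ such that
\[
|f_j|^2+\ip{Q_jf_j}{f_j}\le1,\qquad \ip{f_j}{e^{jA}h}=\tfrac14e^{\lambda_*j},\qquad j=1,\dots,m .
\]
\end{lemma}

\begin{proof}
Put $\kappa_j(h)=|(I+Q_j)^{-1/2}e^{jA}h|$. Then
\[
\kappa_j(h)=\min_g\big(|e^{jA}h+L_jg|^2+\|g\|^2_{L^2}\big)^{1/2}
=\sup\big\{\ip f{e^{jA}h}:\ |f|^2+\ip{Q_jf}f\le1\big\}.
\]
By density and scaling it is enough to find a unit $h$ with $\kappa_j(h)\ge\frac12e^{\lambda_*j}$ for all $j\le m$.

Suppose there is none. Then from every $h$ we can reach, at some time $j\le m$, a state of norm at most $\frac12e^{\lambda_*j}|h|$, using a control whose norm obeys the same bound. Concatenate such controls, obtaining $g$ and a trajectory $y$. On the $n$-th piece $e^{-\lambda_*t}g$ and $e^{-\lambda_*t}y$ have $L^2$ norm at most $C2^{-n}|h|$. They are a control and a trajectory of $(A-\lambda_*,G)$. So this pair is exponentially stabilizable, against the definition of $\lambda_*$.
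\end{proof}

\section{Recalling and adapting the First Order Theory}\label{sec:first}

Solvability for all $\lambda>0$ is due to \cite{BF}. Formula \eqref{dynkin} below is a Dynkin formula of the type found in \cite{FG} and \cite[Proposition 5.6]{BG}. We include short proofs because we need $v=V$ also when no optimal control exists.

For $\phi\in UC_b(E)$ let $P_t\phi(x)=\E\,\phi(e^{tA}x+W_A(t))$ and $R_\lambda\phi=\int_0^\infty e^{-\lambda t}P_t\phi\,dt$. If $g_k$ is the control of least norm in Hypothesis \ref{hp}(iii), the Cameron-Martin theorem gives
\begin{equation}\label{CM}
\ip{\nabla^BP_t\phi(x)}k=\E\Big[\phi(e^{tA}x+W_A(t))\int_0^t\ip{g_k}{dW}\Big],
\qquad \|\nabla^BP_t\phi\|_\infty\le\Lambda(t)\|\phi\|_\infty .
\end{equation}
Hence $R_\lambda\phi$ and $\nabla^BR_\lambda\phi$ are bounded and uniformly continuous. A \emph{mild solution} of \eqref{HJB} is a function $v\in UC_b(E)$ with $\nabla^Bv\in UC_b(E;K)$ and $v=R_\lambda[\ell_0+H_{min}(\nabla^Bv)]$. Given $\lambda$, we fix $\mu>\lambda$ such that
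\begin{equation}\label{mu}
(1+r_U)\int_0^\infty e^{-\mu t}\Lambda(t)\,(1\vee\|e^{tA}\|)^2\,dt\le\tfrac12 .
\end{equation}

\begin{proposition}\label{prop:first}
For every $\lambda>0$ there is a unique mild solution $v$, and $v=V$. Put $w=\nabla^Bv$. For every bounded progressive $K$-valued $u$, with $X=X(\cdot\,;x,u)$,
\begin{equation}\label{dynkin}
v(x)=\E\int_0^\infty e^{-\lambda t}\big[\ell_0(X)+H_{min}(w(X))-\ip{w(X)}u\big]dt .
\end{equation}
\end{proposition}

\begin{proof}
Let $\phi\in C_b^1(E)$ and, for $s\le t$, let
\[
Y(s)=e^{tA}x+W_A(t)+\int_0^se^{(t-r)A}Bu(r)\,dr=e^{(t-s)A}X(s)+\int_s^te^{(t-r)A}G\,dW(r).
\]
Differentiating $\phi(Y(s))$ in $s$ and conditioning on $\calf_s$ we get
\[
\E\phi(X(t))=P_t\phi(x)+\E\int_0^t\ip{\nabla^BP_{t-s}\phi(X(s))}{u(s)}\,ds .
\]
By \eqref{CM} and the density of $C_b^{1,1}$ in $UC_b$ \cite{LL}, this holds for all $\phi\in UC_b(E)$. If $v$ is a mild solution, take $\phi=\ell_0+H_{min}(w)$ and integrate against $e^{-\lambda t}$. This gives \eqref{dynkin}. For $u\in\calu$ it reads
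\begin{equation}\label{fund}
J(x;u)-v(x)=\E\int_0^\infty e^{-\lambda t}\big[\ip{w(X)}u+\ell_1(u)-H_{min}(w(X))\big]dt\ \ge0 .
\end{equation}

The bracket is $2r_U$-Lipschitz in $w(X)$. So there is a countably valued Borel map $\hat u_\eps:K\to U$ which attains $H_{min}$ up to $\eps$. Define, successively on intervals of length $\delta$,
\[
u(t)=\hat u_\eps(w(\hat X(t))),\qquad \hat X(t)=e^{tA}x+W_A(t)+\int_0^{(t-\delta)^+}e^{(t-s)A}Bu(s)\,ds .
\]
Then $|\hat X-X|\le C\delta$. As $w$ is uniformly continuous, \eqref{fund} is at most $2\eps/\lambda$ for small $\delta$. Thus every mild solution equals $V$.

For $f\in UC_b(E)$ the map
\begin{equation}\label{iter}
w\longmapsto\nabla^BR_\mu[f+H_{min}(w)]
\end{equation}
is a contraction of $UC_b(E;K)$, by \eqref{mu}. It yields a mild solution $Sf$ for the discount $\mu$ and the cost $f$. Since $Sf$ is a value function, $\|Sf-Sf'\|_\infty\le\|f-f'\|_\infty/\mu$. Hence $v\mapsto S(\ell_0+(\mu-\lambda)v)$ has a fixed point. By the resolvent identity it is a mild solution for the discount $\lambda$.
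\end{proof}

\begin{lemma}\label{lem:transfer}
If $\ell_0$ and $v$ have a concave modulus of continuity $\varpi$, then $\nabla^Bv$ has modulus $C\varpi$. If $\ell_0,v\in\calc^\alpha$ with $1<\alpha\le2$ and $H_{min}$ has a Lipschitz gradient, then $\nabla^Bv\in\calc^\alpha$.
\end{lemma}

\begin{proof}
Let $f=\ell_0+(\mu-\lambda)v$. The iterates $w_n$ of \eqref{iter}, started from $w_0=0$, converge uniformly to $\nabla^Bv$. Let $[\,\cdot\,]_\varpi$ be the seminorm defined by $\varpi$. By \eqref{CM} and concavity,
\[
[\nabla^BP_t\phi]_\varpi\le\Lambda(t)(1\vee\|e^{tA}\|)[\phi]_\varpi .
\]
So $[w_{n+1}]_\varpi\le\frac12([f]_\varpi+[w_n]_\varpi)$, which proves the first claim.

In the second case this bounds $[w_n]_1$. Moreover \eqref{CM} gives $[\nabla^BP_t\phi]_\alpha\le\Lambda(t)\|e^{tA}\|^\alpha[\phi]_\alpha$, and the chain rule gives $[H_{min}(w_n)]_\alpha\le r_U[w_n]_\alpha+C[w_n]_1^\alpha$. Hence $[w_{n+1}]_\alpha\le C+\frac12[w_n]_\alpha$. A uniform limit of a bounded sequence in $\calc^\alpha$ lies in $\calc^\alpha$.
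\end{proof}

\section{Regularity of the Solution of the HJB Equation}\label{sec:reg}

We first show that the regularity of the cost passes to $v$ and $\nabla^Bv$ at all orders $\alpha\le2$ with $\alpha\lambda_*<\lambda$. We then show that no system does better for $v$.

\subsection{The Upper Bound}

\begin{theorem}\label{th:upper}
Let $\lambda>0$ and $0<\alpha\le2$ satisfy $\alpha\lambda_*<\lambda$, and let $\ell_0\in\calc^\alpha$. If $\alpha>1$, assume that $H_{min}$ has a Lipschitz gradient. Then $v\in\calc^\alpha$ and $\nabla^Bv\in\calc^\alpha$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:transfer} it suffices to treat $v$. Choose $\omega>0$ and $F$ with $\alpha\omega<\lambda$ and $\|e^{t(A+GF)}\|\le Ce^{\omega t}$. For $h\in E$ put
\[
y(t)=e^{t(A+GF)}h,\qquad g=Fy,\qquad s_t=\|g\|_{L^2(0,t)},\qquad \rho_t=|h|e^{\omega t}.
\]
Then $y(t)=e^{tA}h+L_tg$ and $|y(t)|+s_t\le C\rho_t$. Let $N_t=-\int_0^t\ip g{dW}$ and $\mathcal E_t=\exp(N_t-s_t^2/2)$. For $s_t\le1$ we use $\E(\mathcal E_t-1-N_t)^2=e^{s_t^2}-1-s_t^2$, and for $s_t>1$ we use $\E\,\mathcal E_t=1$. We obtain
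\begin{equation}\label{dens}
\E|\mathcal E_t-1|\le C(1\wedge\rho_t),\qquad \E|\mathcal E_t-1-N_t|\le C(\rho_t\wedge\rho_t^2).
\end{equation}

Write a bounded control $u$ as a progressive functional of $W$, and let $\tilde u$ be the same functional of $W-\int_0^\cdot g\,ds$. By the Cameron-Martin theorem, for bounded Borel $\Gamma$ and a.e.\ $t$,
\begin{equation}\label{shift}
\E\,\Gamma\big(X(t;x+h,\tilde u),\tilde u(t)\big)=\E\big[\mathcal E_t\,\Gamma\big(X(t;x,u)+y(t),u(t)\big)\big].
\end{equation}

Let $\alpha\le1$. Apply \eqref{shift} to $\Gamma=\ell_0+\ell_1$, take the infimum over $u\in\calu$, and then exchange $x$ and $x+h$. This gives
\begin{equation}\label{modulus}
|v(x+h)-v(x)|\le C\int_0^\infty e^{-\lambda t}(1\wedge\rho_t^\alpha)\,dt ,
\end{equation}
and the right hand side is at most $C|h|^\alpha$.

Let $\alpha>1$. By the previous case $w=\nabla^Bv$ is Lipschitz. So there is a bounded progressive $u$ with $u=\nabla H_{min}(w(X))$, where $X=X(\cdot\,;x,u)$. Put
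\[
\Gamma(z,k)=\ell_0(z)+H_{min}(w(z))-\ip{w(z)}k,\qquad d_t=\Gamma(X(t)+y(t),u(t))-\Gamma(X(t),u(t)).
\]
The choice of $u$ cancels the term of $d_t$ which is linear in $w(X+y)-w(X)$. Therefore
\[
|d_t|\le C(1\wedge\rho_t),\qquad |d_t-\ip{\nabla\ell_0(X(t))}{y(t)}|\le C\rho_t^\alpha+C(1\wedge\rho_t^2)\le C\rho_t^\alpha .
\]
Apply \eqref{dynkin} at $(x,u)$ and at $(x+h,\tilde u)$. By \eqref{shift} and \eqref{dens},
\[
\Big|v(x+h)-v(x)-\int_0^\infty e^{-\lambda t}\,\E\big[N_t\Gamma(X,u)+\ip{\nabla\ell_0(X)}{y}\big]dt\Big|
\le C\int_0^\infty e^{-\lambda t}\rho_t^\alpha\,dt\le C|h|^\alpha .
\]
The integral on the left is linear in $h$ and bounded by $C|h|$, and no constant depends on $x$. Such a uniform Taylor expansion implies $v\in\calc^\alpha$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{th:lower}
Let $\lambda_*>0$ and $0<\lambda<2\lambda_*$, and let $U,\ell_1$ be any data as in Hypothesis \ref{hp}. There is $\ell_0\in C_b^\infty(E)$ such that $v\notin\calc^\alpha$ for all $\alpha\in(\lambda/\lambda_*,2]$. If $\lambda\le\lambda_*$, it can be chosen so that in addition $v$ is not globally Lipschitz.
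\end{theorem}

We distinguish two cases, according to whether the following condition holds:
\begin{equation}\label{clockcond}
\text{every closed subspace of $E$ of finite codimension contains an $x$ with }\sup_{t\ge0}|e^{tA}x|=\infty .
\end{equation}
When it fails, an eigenvalue is responsible for $\lambda_*$. When it holds, there are enough clocks.

\begin{lemma}\label{lem:hautus}
Theorem \ref{th:lower} holds if \eqref{clockcond} fails.
\end{lemma}

\begin{proof}
The invariant subspace $E_0$ of vectors with bounded orbit contains a closed subspace of finite codimension. So it is itself closed and of finite codimension, and the semigroup is bounded on it.

The pair induced by $(A-\lambda_*,G)$ on $E/E_0$ is not stabilizable. Otherwise we could lift a stabilizing feedback to an $F$ vanishing on $E_0$. Then $e^{A+GF}$ would be block triangular on $E_0\oplus E_0^\perp$, and both diagonal blocks would have spectral radius below $e^{\lambda_*}$. This contradicts the definition of $\lambda_*$.

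By the Hautus test there are a nonzero continuous linear map $\varphi:E\to\mathbb C$ and $\nu\in\mathbb C$ with $\varphi e^{tA}=e^{\nu t}\varphi$, $\varphi G=0$ and $\operatorname{Re}\nu\ge\lambda_*$. Since $\varphi e^{t(A+GF)}=e^{\nu t}\varphi$ for all $F$, in fact $\operatorname{Re}\nu=\lambda_*$. Hypothesis \ref{hp}(iii) gives $\varphi B=0$. Hence $\varphi(X(t;x,u))=e^{\nu t}\varphi(x)$ for every control.

Let $\sigma=\sin$ if $\lambda=\lambda_*$, and $\sigma=\cos$ otherwise. If $\nu$ is real, take $\varphi$ real and $\ell_0=\sigma\circ\varphi$. If not, $\varphi$ is onto $\mathbb C$. The function $\mathsf s(z)=\operatorname{Im}(z|z|^{-i\operatorname{Im}\nu/\lambda_*})$ satisfies $\mathsf s(e^{\nu t}z)=e^{\lambda_*t}\mathsf s(z)$, and its derivatives of positive order are bounded away from the origin. In this case take $\ell_0=\chi(|\varphi|)\,\sigma(\mathsf s(\varphi))$, where $\chi$ is smooth, vanishes near $0$ and equals $1$ on $[1/2,\infty)$.

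Note that $\mathsf s(z)=\operatorname{Im}z$ on the unit circle. So in both cases there is a smooth curve $x(s)$, defined for small $|s|$, along which $V$ equals a constant plus
\[
\int_0^\infty e^{-\lambda t}\sigma(e^{\lambda_*t}s)\,dt .
\]
If $\lambda=\lambda_*$, this is asymptotic to $\lambda^{-1}s\log(1/|s|)$ as $s\to0$. Otherwise it is even in $s$, and it lies below its value at $0$ by at least $c|s|^{\lambda/\lambda_*}$. The claims follow.
\end{proof}

\begin{lemma}[Clock lemma]\label{lem:clock}
Assume \eqref{clockcond}. Let $f_1,\dots,f_m\in\bigcap_nD((A^*)^n)$ and $\beta_j\in C_c^\infty(j-1,j)$. Put
\[
p(t)=\beta_j(t)\,e^{(j-t)A^*}f_j\quad(j-1\le t\le j),\qquad p=0\ \text{ outside }[0,m],
\]
and suppose that $|p|\le1$. Let $T>m$ and $\sigma\in\{\sin,\cos\}$. Then there are $x_0\in E$, with $e^{tA}x_0\ne0$ on $[0,T]$, and functions $\phi_\varrho\in C_b^\infty(E)$, $\varrho\geq 1$, with bounded support and $|\phi_\varrho|\le1$, such that
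\begin{itemize}
\item[(i)] $\limsup_{\varrho\to\infty}\|\nabla^k\phi_\varrho\|_\infty\le2^k$ for every $k$;
\item[(ii)] $\phi_\varrho(\varrho\,e^{tA}x_0+\xi)\to\sigma(\ip{p(t)}\xi)$ as $\varrho\to\infty$, uniformly for $t\in[0,T]$ and $\xi$ in bounded sets.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D=\{x\in D(A):\ip{f_j}{e^{jA}Ax}=0\text{ for }j\le m\}$, and let $a$ be a real number in the resolvent set of $A$. The space $(a-A)D$ is closed and of finite codimension in $E$. So there is $x_0\in D$ such that $(a-A)x_0$ has an unbounded orbit. The curve $\mathsf c(t)=e^{tA}x_0$ is injective and $\mathsf c'=A\mathsf c$ never vanishes, since otherwise both orbits would be eventually periodic.

Embeddings of $[0,T]$ form an open set in $C^1([0,T];E)$. Also, $D\cap\bigcap_nD(A^n)$ is dense in $D$ for the graph norm, because $D$ is closed and of finite codimension in $D(A)$. After perturbing $x_0$ in $D$ we may therefore assume that $\mathsf c$ is a smooth embedding of $[0,T]$. It does not vanish, as $A\mathsf c\neq0$. Extend it to a smooth compactly supported curve on $\R$. Since $x_0\in D$,
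\[
\ip{p(t)}{\mathsf c'(t)}=0\qquad\text{for all }t\in\R .
\]

For a suitable orthogonal projection of finite rank, the projected arc is still embedded. Extending its parameter to a smooth compactly supported function on the range of the projection, we find $\theta\in C_b^\infty(E)$ with $\theta(\mathsf c(t))=t$ on $[0,T]$. Set
\[
\mathsf n(z)=z-\mathsf c(\theta(z)),\qquad \Psi(z)=\ip{p(\theta(z))}{\mathsf n(z)} .
\]
By the orthogonality above, $\nabla\Psi=p(\theta)+\ip{p'(\theta)}{\mathsf n}\nabla\theta$. Thus $\Psi(\mathsf c(t))=0$ and $\nabla\Psi(\mathsf c(t))=p(t)$ on $[0,T]$. Moreover $|\nabla\Psi|\le2$ on the bounded set $\{|\mathsf n|\le\delta\}$, if $\delta$ is small. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ near $0$ and supported in $(-\delta^2,\delta^2)$. Define
\[
\phi_\varrho(x)=\chi\big(|\mathsf n(x/\varrho)|^2\big)\,\sigma\big(\varrho\,\Psi(x/\varrho)\big).
\]
All derivatives of $\Psi$ and $\mathsf n$ are bounded on bounded sets. Hence $\nabla^k\phi_\varrho=\chi\,\sigma^{(k)}\,(\nabla\Psi)^{\otimes k}+O(1/\varrho)$, which gives (i). Taylor's formula for $\Psi$ at $\mathsf c(t)$ gives (ii).
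\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
By Lemma \ref{lem:hautus} we may assume \eqref{clockcond}. We use a first difference at the endpoint and a second difference elsewhere:
\[
\begin{array}{llll}
\lambda=\lambda_*:&\sigma=\sin,&\mathsf D_h\phi(x)=\phi(x+h)-\phi(x-h),&\alpha_n=1;\\[2pt]
\lambda\ne\lambda_*:&\sigma=\cos,&\mathsf D_h\phi(x)=2\phi(x)-\phi(x+h)-\phi(x-h),&\alpha_n\in(\lambda/\lambda_*,2],\ \alpha_n\to\lambda/\lambda_* .
\end{array}
\]
Only one coefficient of $\mathsf D_h$ is positive. So, using one control from all the points involved,
\begin{equation}\label{diff}
\mathsf D_hV(x)\ \ge\ \mathcal I(\ell_0;x,h):=\inf_{u\in\calu}\E\int_0^\infty e^{-\lambda t}\,\mathsf D_{e^{tA}h}\ell_0(X(t;x,u))\,dt .
\end{equation}
The functional $\mathcal I$ is $4/\lambda$-Lipschitz in $\ell_0$ for the sup norm.

\emph{Step 1: a time dependent cost.} Given $m$, take $h$ and $f_j$ from Lemma \ref{lem:datko}. Fix $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$ and $\beta=1$ on $[\frac13,\frac23]$. Define $p$ as in Lemma \ref{lem:clock}, with $\beta_j(t)=c_0\beta(j-t)/j$ and $c_0\in(0,1]$. For $t\in[j-1,j]$ we have
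\[
a(t):=\ip{p(t)}{e^{tA}h}=\frac{c_0}{4j}\beta(j-t)e^{\lambda_*j},\qquad
|Q_t^{1/2}p(t)|\le\frac{c_0}j|Q_j^{1/2}f_j|\le\frac{c_0}j .
\]
Hypothesis \ref{hp}(iii) gives $|B^*e^{sA^*}f|\le\Lambda(s)|Q_s^{1/2}f|$ for all $f$, and $Q_s\le Q_t$ for $s\le t$. So, for every $u\in\calu$, the variable $\zeta_t=\ip{p(t)}{X(t;0,u)}$ satisfies
\[
\|\zeta_t\|_{L^2(\Omega)}\le\frac{c_0}j\Big(1+r_U\int_0^j\Lambda(s)\,ds\Big)\le Cc_0 .
\]
We fix $c_0$, independently of $m$, so that $|p|\le1$ and $\E\zeta_t^2\le1$. Then $\E\cos\zeta_t\ge\frac12$.

Let $\eps=e^{-\lambda_*m}$, so that $0\le\eps a\le1$. We have $\mathsf D_s\sin(\zeta)=2\cos\zeta\sin s$ in the first case and $\mathsf D_s\cos(\zeta)=2\cos\zeta\,(1-\cos s)$ in the second. Hence, for every $u\in\calu$,
\begin{equation}\label{gain}
\E\int_0^\infty e^{-\lambda t}\,\mathsf D_{\eps a(t)}\sigma(\zeta_t)\,dt\ \ge\
\begin{cases}
c\,\eps\sum_{j\le m}1/j&\text{if }\lambda=\lambda_*,\\[2pt]
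c\,m^{-2}\eps^{\lambda/\lambda_*}&\text{if }\lambda\ne\lambda_* .
\end{cases}
\end{equation}
The second bound uses only the interval $[m-1,m]$. For each fixed $n$, the right hand side divided by $\eps^{\alpha_n}$ tends to infinity with $m$.

\emph{Step 2: one stationary cost.} We construct inductively $\ell^{(n)}=\sum_{i\le n}b_i\phi^{(i)}$, where each $\phi^{(i)}$ has bounded support and $|\phi^{(i)}|\le1$, together with points $x_n$ and increments $h_n$ with $0<|h_n|\le1$. Start with $\ell^{(0)}=0$.

At stage $n$ let $b_n=2^{-n}\min(1,|h_1|^2,\dots,|h_{n-1}|^2)$. Choose $m$ so large that $b_n$ times the right hand side of \eqref{gain} exceeds $(n+2)\eps^{\alpha_n}$, and put $h_n=\eps h$. Choose $T>m$ with $4e^{-\lambda T}/\lambda\le\eps^{\alpha_n}$, and apply Lemma \ref{lem:clock}.

We have $X(t;\varrho x_0,u)=\varrho e^{tA}x_0+X(t;0,u)$, and the last term is bounded in $L^2(\Omega;E)$ uniformly in $t\le T$ and $u\in\calu$. Consider the integral in \eqref{diff} for the cost $\ell^{(n-1)}+b_n\phi_\varrho$, the point $\varrho x_0$ and the increment $h_n$. The part over $[T,\infty)$ is at most $\eps^{\alpha_n}$ in absolute value. On $[0,T]$, as $\varrho\to\infty$, the contribution of $\ell^{(n-1)}$ tends to zero because its support is bounded. By (ii), that of $\phi_\varrho$ approaches the left hand side of \eqref{gain}. Both limits are uniform in $u$. So for large $\varrho$ the choices $\phi^{(n)}=\phi_\varrho$ and $x_n=\varrho x_0$ give
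\[
\mathcal I(\ell^{(n)};x_n,h_n)\ge n|h_n|^{\alpha_n},\qquad \|\nabla^k\phi^{(n)}\|_\infty\le2^k+1\quad(k\le n).
\]
Therefore $\ell_0=\sum_nb_n\phi^{(n)}$ belongs to $C_b^\infty(E)$, and $\|\ell_0-\ell^{(n)}\|_\infty\le|h_n|^2$. By \eqref{diff},
\[
\mathsf D_{h_n}V(x_n)\ge(n-4/\lambda)\,|h_n|^{\alpha_n}\qquad\text{for all }n .
\]
If $\lambda=\lambda_*$, this excludes $V\in\calc^1$, and so also $V\in\calc^\alpha$ for $\alpha>1$. If $\lambda\ne\lambda_*$, it excludes $V\in\calc^\alpha$ for every $\alpha\in(\lambda/\lambda_*,2]$, since second differences of such functions are $O(|h|^\alpha)$. This range contains $\alpha=1$ when $\lambda<\lambda_*$.
\end{proof}

\subsection{The Exact Range of Higher-Order Regularity}

\begin{corollary}\label{cor:main}
Let $H_{min}$ have a Lipschitz gradient and let $\lambda>0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\lambda>\lambda_*$, that is, $(A-\lambda,G)$ is exponentially stabilizable.
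\item[(ii)] For every $\ell_0\in C_b^{1,1}(E)$ we have $v\in C_b^{2,B}(E)$, that is, $v\in C_b^1(E)$ and $\nabla^Bv\in C_b^1(E;K)$.
\item[(iii)] For every $\ell_0\in C_b^\infty(E)$ the function $v$ is globally Lipschitz.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{th:upper}, with $\alpha$ slightly larger than $1$, shows that (i) implies (ii). Clearly (ii) implies (iii). Theorem \ref{th:lower} shows that (iii) implies (i).
\end{proof}

\begin{remark}
Theorem \ref{th:lower} concerns global bounds on $v$, which are part of the definition of $C^{2,B}_b$. It makes no claim about local regularity. Nor does it make one about $\nabla^Bv$ alone, which vanishes when $B=0$. Section \ref{sec:example} shows that the loss of regularity can reach the feedback map.
\end{remark}

\section{Synthesis of Optimal Feedbacks above the Threshold}\label{sec:feedback}

We keep the selection assumption of \cite[Hypothesis 5.10]{BG}.

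\begin{hypothesis}\label{hp:sel}
There is a Lipschitz map $\hat u:K\to U$ with $H_{min}(p)=\ip p{\hat u(p)}+\ell_1(\hat u(p))$ for all $p\in K$.
\end{hypothesis}

\begin{theorem}\label{th:feedback}
Assume Hypothesis \ref{hp:sel}. Let $\ell_0$ be bounded and Lipschitz, and let $\lambda>0$. Suppose that $\lambda>\lambda_*$, or that $\lambda=\lambda_*$ and the infimum defining $\lambda_*$ is attained. Then for every $x\in E$ the closed loop equation
\begin{equation}\label{cle}
dX=\big[AX+B\hat u(\nabla^Bv(X))\big]dt+G\,dW,\qquad X(0)=x,
\end{equation}
has a unique $(\calf_t)$-progressive mild solution, and $\hat u(\nabla^Bv(X))$ is optimal at $x$.
\end{theorem}

\begin{proof}
In both cases $\|e^{t(A+GF)}\|\le Ce^{\lambda t}$ for some $F$. The proof of \eqref{modulus}, with $\alpha=1$ and $\omega=\lambda$, shows that $v$ has modulus $C\varpi$, where
\[
\varpi(r)=\lambda\int_0^\infty e^{-\lambda t}(1\wedge re^{\lambda t})\,dt .
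\]
This function is concave and equals $r(1+\log(1/r))$ for $r\le1$. By Lemma \ref{lem:transfer}, the bounded map $\hat u\circ\nabla^Bv$ also has modulus $C\varpi$.

Let $X^n$ be the Picard iterates for \eqref{cle} on a bounded time interval, started from the uncontrolled process. The function
\[
d(t)=\limsup_{n,n'\to\infty}\ \sup_{s\le t}\|X^n(s)-X^{n'}(s)\|_{L^\infty(\Omega;E)}
\]
is bounded and satisfies $d(t)\le C\int_0^t\varpi(d(s))\,ds$. Osgood's lemma gives $d=0$, hence existence. It gives uniqueness in the same way. Optimality follows from \eqref{fund}.
\end{proof}

\section{Example: A Transport Equation without Optimal Controls}\label{sec:example}

Fix $\omega>0$ and let $b(\xi)=e^{-\xi}$. On $E=\R\times\R\times L^2(0,\infty)$, with a two dimensional Brownian motion $W=(W_1,W_2)$, consider
\begin{equation}\label{system}
\left\{
\begin{array}{l}
dr=\omega r\,dt,\\
dz=u\,dt+dW_1,\\
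d\eta=(-\partial_\xi\eta+\omega\eta+bz)\,dt+b\,dW_2,\qquad \eta(t,0)=0,
\end{array}
\right.
\qquad U=[-1,1],\quad \ell_1(u)=\tfrac12u^2 .
\end{equation}
One may think of $\eta$ as an age structured stock which grows at rate $\omega$ and is fed by the controlled input $z$. Its free evolution is $(S_t\eta)(\xi)=e^{\omega t}\eta(\xi-t)\mathbf 1_{\xi>t}$.

For $t\le1$, the noise control $g(s)=(-1/t,\ s/t-1)$ steers $(0,1,0)$ to the origin in time $t$, keeping $\eta=0$. So Hypothesis \ref{hp} holds with $\gamma=1/2$ and $\kappa_0=2$. This is the setting of \cite{BG} with $H=\overline H=E$ and $P=I$. The Hamiltonian has a Lipschitz gradient and Hypothesis \ref{hp:sel} holds. Finally, $\|e^{tA}\|\le Ce^{\omega t}$ and no feedback acts on $r$. Hence $\lambda_*=\omega$, and the infimum is attained.

\begin{theorem}\label{th:example}
Consider the system \eqref{system}.
\begin{itemize}
\item[(i)] If $\lambda\ge\omega$, an optimal feedback control exists for every bounded Lipschitz $\ell_0$ and every initial state.
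\item[(ii)] If $0<\lambda<\omega$, there is $\ell_0\in C_b^\infty(E)$ such that no control in $\calu$ is optimal at any initial state $(r,z,\eta)$ with $0<r\le1$. In particular \eqref{cle} has no $(\calf_t)$-progressive solution from these states.
\end{itemize}
\end{theorem}

The stock keeps an amplified record of the past input. Around time $k$, a smooth cost can read this record with precision $e^{-\omega k}$, and its discounted payments induce a control of size $e^{-\lambda k}$. When $\lambda<\omega$, the effect of this control is large enough to be read by the neighbouring payment. This lets us reproduce Tsirelson's recursion.

\begin{proof}
Part (i) is Theorem \ref{th:feedback}. For (ii), relabel time so that the system starts at $t_-=\omega^{-1}\log r\le0$. Then $r(t)=e^{\omega t}$, and $J$ is only multiplied by a positive constant. Below $k\ge k_0$, where $k_0$ is large. Neither $k_0$ nor the constants depend on the control or the initial state.

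\emph{Step 1: the cost.} Let $t_k=1/k$ and $I_k=[t_{k+1},t_k]$. Fix a nonzero $\psi\in C_c^\infty(\frac13,\frac23)$ and put $\psi_k(t)=k^{-2}\psi((t-t_{k+1})/|I_k|)$. Then
\[
\|\psi_k\|_{L^2}\asymp k^{-3},\qquad\|\psi_k'\|_{L^2}\asymp k^{-1},\qquad\|\psi_k''\|_{L^2}\asymp k .
\]
Let $Y^k\in C(I_k;\R^2)$ be the path of the increments of $(z,W_2)$ on $I_k$. For $0\le s\le|I_k|/3$ set
\[
\Delta_k^s=\int\psi_k(t-s)\,dz(t)-\int\psi_k'(t-s)\,dW_2(t),\qquad\Delta_k=\Delta_k^0 .
\]
By integration by parts, these are continuous linear functionals of $Y^k$.

Let $M_k$ be the set of integers in $[e^{\omega k},e^{\omega(k+1)})$, and let $\tau_m=\omega^{-1}\log m$. For $m\in M_k$ and $j\in\{k,k+1\}$ define
\[
p_{j,m}=q-q',\qquad q(\xi)=-e^{-\omega\xi}\,\psi_j'(\tau_m-\xi).
\]
Then $p_{j,m}$ is supported in $(0,\tau_m)$, $\|p_{j,m}\|_{L^2}\le Cke^{-\omega k}$, and
\[
\ip{p_{j,m}}{S_\tau b}=e^{\omega\tau}q(\tau)=-\psi_j'(\tau_m-\tau),\qquad\tau\ge0 .
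\]
At times $t\ge\tau_m$ the transported initial datum vanishes on $(0,\tau_m)$. Therefore, for $0\le s\le e^{-\omega k}/\omega$,
\begin{equation}\label{read}
\ip{p_{j,m}}{\eta(\tau_m+s)}=-\int\psi_j'(t-s)\,\big(z(t)\,dt+dW_2(t)\big)=\Delta_j^s .
\end{equation}

Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $\zeta\ge0$, and put
\[
a_k=\sum_{m\in M_k}\int e^{-\lambda t}\zeta(e^{\omega t}-m)\,dt\asymp e^{-\lambda k},\qquad
\nu_k=\Big(a_k\int e^{\lambda t}\psi_k^2\,dt\Big)^{-1}\asymp k^6e^{\lambda k}.
\]
Let $\chi\in C_b^\infty(\R)$ be odd, with $|\chi|\le1$ and $\chi(s)=s$ for $|s|\le\frac12$. Let $\phi_k:\R\to[0,1]$ be smooth and $1$-periodic, equal to the fractional part at distance at least $k^{-2}$ from $\mathbb Z$, with $\|\phi_k^{(n)}\|_\infty\le C_nk^{2n}$. Define
\[
\ell_0(r,z,\eta)=-\sum_{k\ge k_0}\sum_{m\in M_k}\zeta(r-m)\,\phi_k\big(\nu_{k+1}\ip{p_{k+1,m}}\eta\big)\,\chi\big(\ip{p_{k,m}}\eta\big).
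\]
The terms have disjoint supports in $r$, and $k^2\nu_{k+1}\|p_{k+1,m}\|_{L^2}\le Ck^9e^{-(\omega-\lambda)k}$. Since $\lambda<\omega$, it follows that $\ell_0\in C_b^\infty(E)$.

By \eqref{read},
\[
J=\E\Big[\frac12\int_{t_-}^\infty e^{-\lambda t}u^2\,dt+\sum_{k\ge k_0}\Phi_k(Y^{k+1},Y^k)\Big],\qquad
\Phi_k=-\int\phi_k(\nu_{k+1}\Delta^s_{k+1})\,\chi(\Delta_k^s)\,\pi_k(ds),
\]
where $\pi_k$ is a positive measure of mass $a_k$ on $[0,e^{-\omega k}/\omega]$. The function $\Phi_k$ is Lipschitz, bounded by $a_k$, and odd in its second argument.

Write $\theta_k=\nu_k\Delta_k$. Under every admissible control,
\begin{equation}\label{lin}
\big\|\Phi_k+a_k\,\phi_k(\theta_{k+1})\,\Delta_k\big\|_{L^2(\Omega)}\le Ca_ke^{-ck}.
\end{equation}
Indeed $\|\Delta_j^s-\Delta_j\|_{L^2(\Omega)}\le Cke^{-\omega k}$ for $j=k,k+1$. So replacing $s$ by $0$ in $\Phi_k$ costs at most $Ca_kk^9e^{-(\omega-\lambda)k}$. Also, $\Delta_k$ is a centered Gaussian of variance $O(k^{-2})$ plus a term bounded by $Ck^{-4}$. So $\|\chi(\Delta_k)-\Delta_k\|_{L^2(\Omega)}\le Ce^{-ck}$.

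\emph{Step 2: dynamic programming.} Put $\|u\|_k^2=\E\int_{I_k}e^{-\lambda t}u^2dt$. Let $\mathsf m$ be the law of $(Y^{k+1},Y^k)$ under $u$, and let $\mathsf m_0$ be its law when $u$ is replaced by $0$ on $I_k$. By Girsanov's theorem, the relative entropy of $\mathsf m$ with respect to $\mathsf m_0$ is at most $\frac12\E\int_{I_k}u^2dt\le\|u\|_k^2$. The entropy dominates $\int(\sqrt{d\mathsf m}-\sqrt{d\mathsf m_0})^2$. So the Cauchy-Schwarz inequality gives
\begin{equation}\label{hell}
\Big|\int f\,d\mathsf m-\int f\,d\mathsf m_0\Big|\le\big(\|f\|_{L^2(\mathsf m)}+\|f\|_{L^2(\mathsf m_0)}\big)\,\|u\|_k .
\end{equation}

Define $V_{k_0-1}=0$ and
\[
V_k(y)=\inf_u\Big\{\tfrac12\|u\|_k^2+\E\big[\Phi_k(y,Y^k)+V_{k-1}(Y^k)\big]\Big\},
\]
where $u$ runs over the $U$-valued controls on $I_k$ which are progressive for the increments of $W$ on $I_k$. The expression in braces is Lipschitz in $y$, uniformly in $u$. So $V_k$ is Lipschitz, and $\eps$-minimizers can be chosen constant on the cells of a countable Borel partition. Conversely, freezing the path of $W$ before $t_{k+1}$ turns any admissible control into one of the above kind.

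By induction on $k$ we obtain the following. Among the controls with prescribed values before $t_{k+1}$, the infimum of $\E[\frac12\int_{t_{k+1}}^\infty e^{-\lambda t}u^2dt+\sum_{k_0\le j\le k}\Phi_j]$ is $\E V_k(Y^{k+1})$. Consequently an optimal control minimizes
\begin{equation}\label{stage}
\tfrac12\|u\|_k^2+\E\big[\Phi_k(Y^{k+1},Y^k)+V_{k-1}(Y^k)\big]
\end{equation}
among the admissible controls which agree with it before $t_{k+1}$.

Let $o_k=\sup V_k-\inf V_k$, and let $e_k$ be the mean of $V_{k-1}(Y^k)$ when $u=0$ on $I_k$. Since $\Phi_k$ is odd, the choice $u=0$ gives $V_k\le e_k$. By \eqref{hell},
\[
V_k\ge e_k+\inf_{s\ge0}\big\{\tfrac12s^2-2(a_k+o_{k-1})s\big\}=e_k-2(a_k+o_{k-1})^2 .
\]
We take $k_0$ so large that $8a_k^2\le a_{k+1}$ for $k\geq k_0$. Then induction gives $o_k\le8a_k^2$.

\emph{Step 3: the form of an optimal control.} Suppose that $u$ is optimal, and let
\[
\bar u(t)=a_k\,\phi_k(\theta_{k+1})\,e^{\lambda t}\psi_k(t),\qquad t\in I_k .
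\]
This is an admissible continuation of $u$ at time $t_{k+1}$, and $\|\bar u\|_k\le a_k$. For any continuation $u'$ we have $\E[a_k\phi_k(\theta_{k+1})\Delta_k]=\E\int_{I_k}e^{-\lambda t}u'\bar u\,dt$. Apply \eqref{hell} to
\[
f=\Phi_k+a_k\phi_k(\theta_{k+1})\Delta_k+V_{k-1}(Y^k)-e_k .
\]
By \eqref{lin} and the bound on $o_{k-1}$, both norms of $f$ are at most $Ca_ke^{-ck}$. So the value of \eqref{stage} at $u'$ is
\[
\tfrac12\|u'-\bar u\|_k^2+O\big(a_ke^{-ck}\|u'\|_k\big)+\text{a term independent of }u' .
\]
Comparing $u'=u$ with $u'=\bar u$, we see that $d=\|u-\bar u\|_k$ satisfies $d^2\le Ca_ke^{-ck}(d+2a_k)$. Hence $d\le Ca_ke^{-ck/2}$. By the choice of $\nu_k$ we have $\nu_k\int\psi_k\bar u\,dt=\phi_k(\theta_{k+1})$, and $\nu_ka_k\le Ck^6$. We conclude, with a new $c>0$, that
\begin{equation}\label{recursion}
\big\|\theta_k-N_k-\phi_k(\theta_{k+1})\big\|_{L^2(\Omega)}\le Ce^{-ck},\qquad
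N_k:=\nu_k\Big(\int\psi_k\,dW_1-\int\psi_k'\,dW_2\Big).
\end{equation}
The Gaussian variable $N_k$ depends only on the increments of $W$ on $I_k$, and its variance tends to infinity.

\emph{Step 4: Tsirelson's argument} (compare \cite{Ts} and \cite[Chapter IX]{RY}). The density of $N_k$ modulo $1$ is bounded uniformly in $k$, and $N_k$ is independent of $\theta_{k+1}$. So \eqref{recursion}, used at the index $k+1$, gives $\mathbb P(\operatorname{dist}(\theta_{k+1},\mathbb Z)<k^{-2})\le Ck^{-2}$. Outside this event $\phi_k(\theta_{k+1})\equiv\theta_{k+1}$ modulo $1$. With $Z_k=e^{2\pi i\theta_k}$ we obtain $\E|Z_k-e^{2\pi iN_k}Z_{k+1}|\le Ck^{-2}$, and so
\[
\E\big|Z_k-e^{2\pi i(N_k+\dots+N_n)}Z_{n+1}\big|\le C/k\qquad(n>k).
\]
Let $\mathcal G_n$ be generated by $\calf_0$ and the increments of $W$ after time $t_n$. The variables $Z_{n+1},N_k,\dots,N_{n-1}$ are measurable for $\calf_{t_{n+1}}\vee\mathcal G_n$, and $N_n$ is independent of this $\sigma$-field. Therefore
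\[
\E\big|\E[Z_k\mid\mathcal G_n]\big|\le C/k+|\E e^{2\pi iN_n}| .
\]
As $n\to\infty$ the last term vanishes, and $\mathcal G_n$ increases to the completed $\sigma$-field of $W$. Since $u\in\calu$, the variable $Z_k$ is measurable for this $\sigma$-field. By martingale convergence, $1=\E|Z_k|\le C/k$ for all $k\geq k_0$, which is absurd.

So no control is optimal. By \eqref{fund}, a progressive solution of \eqref{cle} would provide one.
\end{proof}

\begin{remark}
The constant $\lambda_0$ of \cite[Theorem 4.6]{BG} depends only on $\kappa_0$, $\gamma$ and $r_U$. For \eqref{system} it is therefore independent of $\omega$, and for large $\omega$ Theorem \ref{th:example}(ii) applies to discount factors above $\lambda_0$. Theorem 5.12 of \cite{BG} depends on a further largeness condition through its use of Proposition 4.11, although its statement does not display one. The example shows that such a condition is necessary. For Hilbert $\overline H$ and bounded Lipschitz lifted costs, Theorem \ref{th:feedback} shows that $\lambda>\lambda_*$ suffices.
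\end{remark}

\end{document}
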